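\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\nm}[1]{\|#1\|_2}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{Estimating the Division Kernel without Measuring Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cells grow exponentially, divide according to an unknown rule of size control, and share their size between two daughters in a random proportion with density $h$. We show that $h$ can be estimated from the genealogy of the population on $[0,T]$, although no size is ever observed. When the population is of order $e^T$, the minimax risk on a H\"older class of smoothness $\beta$ is $\exp(-\frac{2\beta}{2\beta+3}T+o(T))$. This exponent cannot be improved even if the rule is known and every cell is measured with Gaussian errors. If one only sees the undated genealogy of $n$ cells sampled from a large population, the minimax rate is exactly $n^{-2\beta/(2\beta+3)}$.
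\end{abstract}

\section{Introduction}
The division kernel $h$ of a cell population is the density of the fraction $\Gamma$ of a mother's size that goes to a given daughter. It measures the asymmetry of divisions, which has been linked to aging (Stewart \textit{et al.} \cite{Stewart}). Hoang \cite{Hoang} estimates $h$ when the sizes are seen without error at every division. The fractions then form an i.i.d.\ sample, and a population of $N$ cells gives the rate $N^{-2\beta/(2\beta+1)}$.

The main question left by this result is what can be done with incomplete data. The answers given so far keep the sizes and drop the genealogy. Hoang \textit{et al.} \cite{HPRT} build a consistent estimator from a sample of the stationary size distribution, and obtain rates under an assumption on its Fourier decay. Doumic \textit{et al.} \cite{DET} solve the analogous problem for pure fragmentation and describe it as severely ill-posed. Hoffmann and Krell \cite{HK} use almost exact sizes of the fragments of a fragmentation chain. Work on size-dependent division rates also relies on measured sizes (see \cite{DHKR,BHO} and the survey \cite{DH}). Division times alone have been used to estimate an age-dependent rate \cite{HO} and to fit parametric models of inheritance \cite{HBT}.

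Here we keep the genealogy and drop the sizes. In \cite{Hoang} the division rate is constant, so the tree does not depend on $h$. We work instead with the standard model of bacterial growth \cite{DH}, in which cells grow at a common exponential rate and size controls division. The rule of control is an unknown infinite-dimensional parameter. Our starting point is Theorem 1 of \cite{Hoang}, which says that the mean size in the population tends to a constant. Whenever this happens, counting the descendants of a cell amounts to weighing them. Under exponential growth their total size is proportional to the size of their ancestor (see \textit{e.g.} \cite{LA}). The numbers of descendants of two sisters therefore reveal the fraction $\Gamma$ that separated them.

This suggests a rate. A family of $m$ cells should give $\Gamma$ to within $m^{-1/2}$, so a bandwidth $\ell$ requires families of $\ell^{-2}$ cells. There are about $N\ell^2$ such families, the variance is $1/(N\ell^3)$, and the risk should be $N^{-2\beta/(2\beta+3)}$. We prove that this exponent is attained (Theorem \ref{th:upper}) and is optimal (Theorem \ref{th:lower}). The lower bound still holds when every cell is measured with smooth errors. Thus, as far as the exponent is concerned, noisy sizes are worth no more than no sizes, and exact sizes are worth one derivative more. By comparison, Gaussian errors on independent observations lead to logarithmic rates \cite{Fan}. The exponent $2\beta/(2\beta+3)$ also appears, for different data and without a matching lower bound, in \cite{HK}.

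Two obstacles separate the heuristic from the upper bound. First, the accuracy $m^{-1/2}$ can fail for raw counts. When divisions are nearly symmetric, relatives stay synchronized, and the size of a fragmentation tree has oscillations much larger than $\sqrt m$ (Dean and Majumdar \cite{DM}, Janson and Neininger \cite{JN}). Second, the counting error must be deconvolved, and its law depends on $h$ and on the unknown rule. We show that a finite linear filter in time removes both the oscillations and the bias. The bias correction is an extrapolation in the spirit of Richardson's method and of the generalized jackknife \cite{SGO}, but with unknown complex exponents. Since filters commute, the pairwise comparisons of Goldenshluger and Lepski \cite{GL} can select one without estimating these exponents. For the lower bound we integrate by parts in the projected score, as in the proof of Stam's inequality \cite{Stam}, one scale of the tree at a time.

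Section 2 presents the model, the estimator and the two main theorems. Section 3 treats genealogies without dates (Theorem \ref{th:shape}) and states the limits of our results. All proofs are in Section 4.

\bigskip
\textbf{Notation}\quad We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(\R)$, $\star$ for convolution, $K_\ell=\ell^{-1}K(\cdot/\ell)$, and $d_{TV}$ for the total variation distance. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on the classes and tuning parameters fixed below. They never depend on time, on the initial size, or on the particular model within a class.

\section{Microscopic model and estimator of $h$}
\subsection{The model}
Cells are labelled by the finite words on $\{0,1\}$. The ancestor is $\emptyset$ and the daughters of $u$ are $u0$ and $u1$. Fix $a\in(0,1/2)$ and an interval $\X=[x_-,x_+]\subset(0,\infty)$ of birth sizes, and put $\mathcal Y=[x_-/a,\;x_+/(1-a)]$.

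The unit of time is chosen so that the growth rate is $1$. A cell $u$ born at time $t_u$ with size $x_u\in\X$ has size $x_ue^{t-t_u}$ at time $t$. It divides on reaching a size $\xi_u\in\mathcal Y$ drawn with density $q(x_u,\cdot)$, so that its lifetime is $\zeta_u=\log(\xi_u/x_u)$. Its daughters are born with sizes
\[
x_{u0}=\Gamma_u\xi_u,\qquad x_{u1}=(1-\Gamma_u)\xi_u,
\]
where $\Gamma_u\in[a,1-a]$ has density $h$ and is independent of $\xi_u$ and of the past. Given their birth sizes, the daughters evolve independently. The ancestor is born at time $0$ with an arbitrary size $x\in\X$. We write $\Pb_x$, $\E_x$ when this size matters, and $\xi,\Gamma,\zeta$ for the variables of the ancestor.

\begin{definition}
For $\beta,L>0$ and $k=\lceil\beta\rceil-1$, let $\Hc(\beta,L)$ be the set of densities $h$ supported in $[a,1-a]$ such that $h(\gamma)=h(1-\gamma)$ and $|h^{(k)}(\gamma)-h^{(k)}(\gamma')|\le L|\gamma-\gamma'|^{\beta-k}$ on $\R$.
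\end{definition}

\begin{definition}
Fix $C_q>0$ and an integer $k_0$. Let $\M$ be the set of rules $q$ such that:
\begin{itemize}
\item[(M1)] for $x,x'\in\X$, the density $q(x,\cdot)$ is supported in $\mathcal Y\cap[x,\infty)$, has variation at most $C_q$ on $\R$, and satisfies $\|q(x,\cdot)-q(x',\cdot)\|_1\le C_q|x-x'|$;
\item[(M2)] for every symmetric density $h$ on $[a,1-a]$, the Markov kernel $\mathcal P\varphi(x)=\E_x[2\Gamma\varphi(\Gamma\xi)]$ satisfies $d_{TV}(\mathcal P^{k_0}(x,\cdot),\mathcal P^{k_0}(x',\cdot))\le1/2$ for all $x,x'\in\X$.
\end{itemize}
\end{definition}

Condition (M2) says that a lineage forgets its initial size. The two usual rules belong to $\M$ for suitable $C_q$ and $k_0$. Let $g$ be a density of bounded variation.
\begin{itemize}
\item \textit{Size-dependent division rate.} Here $q(x,y)=g(y)\mathbf 1_{\{y>x\}}/\int_x^\infty g$, with $g$ supported in $\mathcal Y$ and $\int_{x_+}^\infty g>0$. Then $q(x,y)\ge g(y)\mathbf 1_{\{y>x_+\}}$ for all $x$, which gives (M2).
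\item \textit{Adder.} Here $q(x,y)=g(y-x)$, with $g$ supported in $[\frac{1-a}{a}x_-,\frac{a}{1-a}x_+]$. Using the same increments and fractions for two lineages shrinks their distance by a factor $1-a$ or less at each step. One more step and (M1) give (M2).
\end{itemize}
We fix $\beta_*\in(0,1]$ and write $\theta=(h,q)\in\Theta=\Hc(\beta_*,L)\times\M$. For $\beta\ge\beta_*$ we have $\Hc(\beta,L)\subset\Hc(\beta_*,L)$, and $\|h\|_\infty\le L$ on these classes.

Let $V_t$ be the set of labels alive at time $t$, let $N(t)$ be its cardinality, and let $N_u(t)$ be the number of its elements that descend from $u$, including $u$ itself. Define
\begin{equation}\label{eq:p}
p_\emptyset=1,\qquad p_{u0}=\Gamma_up_u,\qquad p_{u1}=(1-\Gamma_u)p_u,\qquad\text{so that}\quad x_u=xe^{t_u}p_u.
\end{equation}
At time $t\ge t_u$ the descendants of $u$ have total size $xe^tp_u$. All sizes lie in a fixed compact subset of $(0,\infty)$. Hence lifetimes are bounded by a constant $\bar\zeta$, and
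\begin{equation}\label{eq:count}
ce^tp_u\le N_u(t)\le Ce^tp_u\qquad(t\ge t_u).
\end{equation}
The number of descendants of $u$ born by time $t$ is $2N_u(t)-1$, so it obeys the same bounds.

\subsection{Weighing a family by counting it}
\begin{definition}
A filter is a real polynomial $Q(z)=\sum_jQ_jz^j$ with $Q(1)=1$ whose roots lie in the open unit disc. It acts on functions of time by $Qf(t)=\sum_jQ_jf(t+j)$. We denote by $\F_d$ the set of filters of degree at most $d$ whose roots have modulus at most $1-1/d$.
\end{definition}

The set $\F_d$ is compact and contains the constant $1$. The product of two of its elements belongs to $\F_{2d}$. Put
\[
W(t)=\frac{N(t)}{xe^t},\qquad W^Q=QW.
\]

\begin{proposition}\label{prop:count}
There are $\eta>0$ and, for each $\theta\in\Theta$, a number $\kappa\in[c,C]$ with the following properties.
\begin{itemize}
\item[i)] $\E_x|W(t)-\kappa|\le Ce^{-\eta t}$ for all $x\in\X$ and $t\ge0$.
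\item[ii)] Write $\mu^Q_k(x,t)=\E_x[(W^Q(t)-\kappa)^k]$. Given an integer $m\ge1$ and $A\ge1$, there are an integer $d_0$ and filters $Q_\theta\in\F_{d_0}$, $\theta\in\Theta$, such that every $Q\in\F_d$ divisible by $Q_\theta$ satisfies
\begin{align}
\Pb_x\big(|W^Q(t)-\kappa|>y\big)&\le C\exp(-ce^ty^2),\qquad y>0,\label{eq:conc}\\
\Big|\sum_jQ_j\,\mu_k^Q(x,t+j)\,\mu_l^Q(x',t+j)\Big|&\le Ce^{-At},\qquad 1\le k+l\le m,\label{eq:kill}
\end{align}
for all $x,x'\in\X$ and $t\ge0$. Here $c$ and $C$ may depend on $m$, $A$ and $d$.
\end{itemize}
\end{proposition}

Part i) is a quantitative form of the classical convergence to a stable size distribution \cite{DHT,Heijmans}. The exponent $\eta$ that it provides can be small. Indeed, if $h$ is concentrated near $1/2$, the equation $2\E[\Gamma^s]=1$ has a root close to $1+2\pi\mathrm i/\log2$, and such roots cause the oscillations studied in \cite{JN}. Part ii) is the key to the upper bound. One application of $Q$ restores fluctuations of order $e^{-t/2}$, whatever $h$ is. A second application cancels the first $m$ moments of the remaining error.

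\subsection{Estimation of the division kernel}
\noindent\textbf{Data and construction of the estimator}\\[6pt]
Let $T$ be an integer. We observe the \emph{dated genealogy} $(V_0,V_1,\dots,V_T)$ and nothing else.

Fix $\beta^*\ge\beta_*$ and a compactly supported $\mathcal C^\infty$ function $K$ with $\int K=1$ and $\int y^jK(y)dy=0$ for $1\le j\le\beta^*$. Fix also $0<\delta\le1/(\beta^*+2)$ and an integer $d$. Put $T'=T-4d$ and
\[
H=\big\{e^{-S/(2+\delta)}:\ S\in\mathbb N,\ \delta T\le S\le T'\big\},\qquad v(\ell)=T^2\big(e^T\ell^{3+\delta}\big)^{-1/2}.
\]

\begin{definition}
For $Q\in\F_{2d}$, define the filtered counts and the estimated fractions
\[
Y_u^Q(t)=\sum_jQ_je^{-j}N_u(t+j),\qquad \hat\Gamma^Q_u(t)=\frac{Y^Q_{u0}(t)}{\max\{Y^Q_{u0}(t)+Y^Q_{u1}(t),\,1\}}.
\]
For $\ell=e^{-S/(2+\delta)}\in H$, define
\begin{equation}\label{eq:est}
\hat h_{\ell,Q}(\gamma)=\frac1{N(T'-S)}\sum_{u\in V_{T'-S}}\ \sum_jQ_j\,K_\ell\big(\gamma-\hat\Gamma_u^Q(T'+j)\big).
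\end{equation}
\end{definition}

\noindent\textbf{Selection of the filter and of the bandwidth}\\[6pt]
The filter $Q_\theta$ is unknown. However, Proposition \ref{prop:count} applies to all its multiples. We therefore look for a filter whose output changes little under further filtering. The bandwidth is then chosen by Lepski's rule \cite{Lepski}.

\begin{definition}
For $\ell\in H$, let
\[
\hat Q_\ell\in\argmin_{Q\in\F_d}\ \max_{Q'\in\F_d}\nm{\hat h_{\ell,QQ'}-\hat h_{\ell,Q}},\qquad \hat h_\ell=\hat h_{\ell,\hat Q_\ell}.
\]
The estimator is $\hat h=\hat h_{\hat\ell}$, where $\hat\ell$ is the largest $\ell\in H$ such that $\nm{\hat h_\ell-\hat h_{\ell'}}\le4v(\ell')$ for all $\ell'\le\ell$ in $H$.
\end{definition}

\begin{proposition}\label{prop:dev}
There is an integer $d_0$, depending only on $\delta$ and on the class $\Theta$, such that for $d\ge d_0$, for $T$ large enough and for all $\theta\in\Theta$,
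\[
\Pb\Big(\nm{\hat h_\ell-K_\ell\star h}\le v(\ell)\ \text{ for all }\ell\in H\Big)\ge1-e^{-2T}.
\]
\end{proposition}

\begin{theorem}\label{th:upper}
Let $d\ge d_0$. For every $\beta\in[\beta_*,\beta^*]$ and for $T$ large enough,
\[
\sup_{h\in\Hc(\beta,L)}\ \sup_{q\in\M}\ \E\nm{\hat h-h}^2\le C\,T^4\exp\Big(-\frac{2\beta}{2\beta+3+\delta}\,T\Big).
\]
\end{theorem}

The estimator uses neither $q$, nor $\beta$, nor the initial size, and $\delta$ may be taken arbitrarily small.

\medskip
\noindent\textbf{Lower bound}\\[6pt]
We now give the statistician more information. Each cell $u$ born by time $T$ provides a \emph{record} $O_u$, made of its exact lifetime $\zeta_u$ and possibly of other measurements. Given the past and $x_u=x$, the record is independent of $\Gamma_u$ and has a density $f(x,\cdot)$ with respect to a fixed $\sigma$-finite measure. Given their birth sizes, the two daughters and the records of their families are independent of each other and of the past.

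\begin{definition}\label{def:reg}
The record is regular if each $f(\cdot,o)$ extends to a $\mathcal C^2$ function on $(0,\infty)$, and if $U=\partial_xf/f$ and $U'=\partial_x^2f/f$ satisfy
\[
\E_x[U]=\E_x[U']=0\quad(x\in\X),\qquad \sup_{x\in\X}\E_x\big[U^4+(U')^2\big]<\infty.
\]
\end{definition}

In both examples of Section 2.1, the lifetime is a regular record when $g=\psi^4$ for a smooth compactly supported $\psi$, because $(g'/g)^4g$ and $(g''/g)^2g$ are then bounded. The record remains regular if we add the birth size and the division size, or their logarithms, observed with independent Gaussian errors of any fixed positive variance.

\begin{theorem}\label{th:lower}
Assume that $\Hc(\beta,L/2)$ is not empty. Let the rule $q\in\M$, the initial size and the law of a regular record be known. There is $c>0$ such that, for $T$ large enough, every estimator $\hat h_T$ based on the records of the cells born by time $T$ satisfies
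\[
\sup_{h\in\Hc(\beta,L)}\E\nm{\hat h_T-h}^2\ge c\exp\Big(-\frac{2\beta}{2\beta+3}\,T\Big).
\]
\end{theorem}

The records determine the dated genealogy. Letting $\delta\to0$ in Theorem \ref{th:upper} therefore gives the following.

\begin{corollary}
Under the assumptions of Theorem \ref{th:lower}, let $R_T$ be the minimax risk on $\Hc(\beta,L)$ in either of two experiments: the dated genealogy with an unknown rule in $\M$, or the regular records with the known rule $q$. In both cases
\[
\lim_{T\to\infty}\frac1T\log R_T=-\frac{2\beta}{2\beta+3}.
\]
\end{corollary}

\section{Undated genealogies and discussion}
\subsection{Estimation from the shape of a sampled tree}
Genealogies reconstructed from genetic markers concern a sample of cells and often have no reliable dates. Draw $n$ cells from $V_T$, independently and uniformly. Their \emph{shape} is the rooted tree that they span, once labels are erased and vertices with a single child are suppressed. We will see that its law is close to the Markov branching model of Aldous \cite{Aldous} with splitting density $h$, for every $q\in\M$. The splits are then binomial mixtures, which can be inverted with orthogonal polynomials (see \cite{RR} for projection estimators of discrete mixtures).

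Let $\varphi_k$ be the orthonormal Legendre polynomials on $[0,1]$ and $b_{r,i}(\gamma)=\binom ri\gamma^i(1-\gamma)^{r-i}$. For $k\le r$ put
\[
\lambda_{r,k}=\prod_{j=1}^k\frac{r+1-j}{r+1+j},\qquad B_{k,r}(i)=\frac{r+1}{\lambda_{r,k}}\int_0^1\varphi_k\,b_{r,i}.
\]
Let $D=\lfloor n^{1/(2\beta+3)}\rfloor$, $r_0=2D(D+1)$ and $M=\lfloor n/r_0\rfloor$. Order the two children of each vertex at random. List in breadth-first order the first $M$ vertices that have at least $r_0$ leaves below them. Let $r_j$ be the number of leaves below the $j$th of them, and $i_j$ the number below its first child. Define $\tilde h$ by truncating to $[0,L]$ the values of
\[
\sum_{k=0}^D\Big(\frac1M\sum_{j=1}^MB_{k,r_j}(i_j)\Big)\varphi_k\,\mathbf 1_{[0,1]}.
\]
If some cell was drawn twice, set $\tilde h=0$.

\begin{theorem}\label{th:shape}
Let $\beta\ge\beta_*$. There are $c_0>0$ and $n_0$ such that, whenever $n_0\le n\le e^{c_0T}$,
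\[
\sup_{h\in\Hc(\beta,L)}\ \sup_{q\in\M}\ \E\nm{\tilde h-h}^2\le Cn^{-\frac{2\beta}{2\beta+3}}.
\]
If $\Hc(\beta,L/2)$ is not empty, then in the same range, for every $q\in\M$ and every estimator $\hat h_n$ based on the shape,
\[
\sup_{h\in\Hc(\beta,L)}\E\nm{\hat h_n-h}^2\ge cn^{-\frac{2\beta}{2\beta+3}}.
\]
\end{theorem}

One can always sample from a complete tree. Hence the undated genealogy of the whole population already gives a risk that is exponentially small in $T$.

\subsection{Scope of the results}
Theorems \ref{th:upper} and \ref{th:lower} determine the exponent of the risk, but not its exact order. The integer $d_0$ comes from a compactness argument, and we make no claim about the numerical behaviour of $\hat h$. We do not know the optimal exponent for the complete undated tree. Finally, we assume bounded sizes, no deaths, and one growth rate for all cells, which $\hat h$ takes as known. The common growth rate is essential to the method, since \eqref{eq:p} rests on it.

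\section{Proofs}
\subsection{A renewal lemma}
For an integer $k\ge1$, define
\[
\Rc_kf(x,t)=\E_x\big[2\Gamma^kf(\Gamma\xi,t-\zeta)\big].
\]
This operator commutes with filters. It does not increase the supremum norm, because $\E[2\Gamma]=1$.

\begin{lemma}\label{lem:renewal}
Let $k\ge1$ and $A\ge1$. There are $d$, $C$ and filters $Q^{k,A}_\theta\in\F_d$, $\theta\in\Theta$, with the following property. If $f:\X\times\R_+\to[-1,1]$ is measurable and $|f-\Rc_kf|\le e^{-(A+1)t}$ for $t\ge\bar\zeta$, then there is a number $\lambda$ such that
\[
|Q_\theta^{k,A}f(x,t)-\lambda|\le Ce^{-At}\qquad(x\in\X,\ t\ge0).
\]
If $k\ge2$, one can take $\lambda=0$.
\end{lemma}

\begin{proof}
\textit{Step 1: the transfer operators.} For $s\in\mathbb C$, let $\Lc_s\varphi(x)=\E_x[2\Gamma^s\varphi(\Gamma\xi)]$ act on bounded measurable functions on $\X$. It is the integral operator with continuous kernel
\[
\Lc_s(x,x')=2(x')^s\int_\R e^{-sw}h(x'e^{-w})\,q(x,e^w)\,dw.
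\]
The function $w\mapsto h(x'e^{-w})q(x,e^w)$ has support in a fixed compact set. By (M1), its $\mathbb L^1$ modulus of continuity is $O(\varepsilon^{\beta_*})$. Hence, in every vertical strip,
\begin{equation}\label{eq:decay}
\|\Lc_s\|\le C(1+|\im s|)^{-\beta_*}.
\end{equation}

Equip $\Theta$ with the distance $\|h-h'\|_\infty+\sup_x\|q(x,\cdot)-q'(x,\cdot)\|_1$. The kernel depends continuously on $\theta$, and $\Theta$ is compact by the theorems of Arzel\`a--Ascoli and Helly. We use Fredholm's theory for continuous kernels \cite[Chapter 24]{Lax}. The determinant $\Delta_\theta(s)=\det(I-\Lc_s)$ vanishes exactly when $\Lc_s$ has a nonzero continuous fixed point. Both $\Delta_\theta(s)$ and $\Delta_\theta(s)(I-\Lc_s)^{-1}$ are given by series that converge uniformly over uniformly bounded kernels. They are therefore entire in $s$ and jointly continuous in $(\theta,s)$.

\textit{Step 2: the half-plane $\re s\ge1$.} If $\re s>1$, then $\|\Lc_s\|<1$. Suppose that $\Lc_{1+\mathrm i\tau}\varphi=\varphi$, with $\varphi$ continuous and $\max|\varphi|=|\varphi(x)|=1$. Since $\E[2\Gamma]=1$, equality holds in the triangle inequality. So $\gamma^{\mathrm i\tau}\varphi(\gamma y)=\varphi(x)$ for all $\gamma$ in the support of $h$ and all $y$ in the support of $q(x,\cdot)$. The first support contains an interval and the second has no isolated point. We can thus choose $\gamma y=\gamma'y'$ with $\gamma/\gamma'\ne1$ arbitrarily close to $1$. Then $(\gamma/\gamma')^{\mathrm i\tau}=1$, which forces $\tau=0$.

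By (M2), the powers of $\Lc_1=\mathcal P$ converge in norm to a rank-one projection $\Pi$ onto the constants. Put $\phi(s)=2\E[\Gamma^s]$ and $E_s=I-\Lc_s+\phi(s)\Pi$. Since $\Lc_s1=\phi(s)$, we have $E_s\Pi=\Pi$, and so $I-\Lc_s=E_s(I-\phi(s)\Pi)$. The operator $E_1=I-(\mathcal P-\Pi)$ is invertible. Hence, near $s=1$,
\[
\Delta_\theta(s)=(1-\phi(s))\det E_s,\qquad (I-\Lc_s)^{-1}=\Big(I+\frac{\phi(s)}{1-\phi(s)}\Pi\Big)E_s^{-1}.
\]
Moreover $\phi'(1)<0$. Thus $s=1$ is the only zero of $\Delta_\theta$ in $\re s\ge1$, this zero is simple, and the residue of $(I-\Lc_s)^{-1}$ there maps into the constants.

\textit{Step 3: the filter.} By \eqref{eq:decay}, there is $R$ such that $\|\Lc_{k+s}\|\le1/2$ for all $\theta$ when $-A-1\le\re s\le1$ and $|\im s|\ge R$. Fix $\theta_0$, and choose $\sigma\in[A,A+\frac12]$ such that $\Delta_{\theta_0}(k+s)\ne0$ on the line $\re s=-\sigma$. Let $s_1,\dots,s_r$ be the zeros of $\Delta_\theta(k+s)$ in $\{\re s>-\sigma,\ s\ne0\}$, repeated according to multiplicity, and put
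\[
Q(z)=\prod_{j=1}^r\frac{z-e^{s_j}}{1-e^{s_j}}.
\]
The zeros are symmetric about the real axis, so $Q$ is real. By Step 2 and Rouch\'e's theorem, $\theta_0$ has a neighbourhood on which $r$ is constant, $\max_j\re s_j\le-c$, and $(I-\Lc_{k+s})^{-1}$ is uniformly bounded on $\re s=-\sigma$. (For $k=1$, the single zero near the origin is the origin itself.) Finitely many such neighbourhoods cover $\Theta$. This defines $Q=Q^{k,A}_\theta\in\F_d$ with uniform $d$ and uniform bounds.

\textit{Step 4: Laplace inversion.} Extend $f$ by $0$ to $t<0$. Then $g=f-\Rc_kf$ vanishes for $t<0$ and is $O(e^{-(A+1)t})$. Take an integer $p\ge2/\beta_*$ and put $F=\Rc_k^pf$. Since lifetimes are bounded,
\[
f-F=\sum_{j<p}\Rc_k^jg=O(e^{-(A+1)t}),
\]
so it suffices to treat $F$. The function $F(x,\cdot)$ is continuous, because $(\Gamma\xi,\zeta)$ has a joint density.

Write $\tilde f(x,s)=x^{-s}\int e^{-st}f(x,t)dt$. As $e^{-\zeta}=x/\xi$, this transform turns $\Rc_k$ into $\Lc_{k+s}$. Hence $\tilde F=(I-\Lc_{k+s})^{-1}\Lc_{k+s}^p\,\tilde g$ for $\re s>0$, and
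\[
QF(x,t)=\frac1{2\pi\mathrm i}\int_{\re s=1}(xe^t)^s\,Q(e^s)\big[(I-\Lc_{k+s})^{-1}\Lc^p_{k+s}\,\tilde g(\cdot,s)\big](x)\,ds.
\]
In the strip $-\sigma\le\re s\le1$, the function $\tilde g$ is holomorphic and bounded, and the bracket is $O(|\im s|^{-2})$ at infinity by \eqref{eq:decay}. We may therefore move the contour to $\re s=-\sigma$, where the integral is $O(e^{-At})$. The factor $Q(e^s)$ cancels the poles $s_j$. The only pole left is $s=0$, when $k=1$. By Step 2, its residue depends on neither $x$ nor $t$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}
We use two facts about filters. Let $f$ and $g$ be bounded functions on $\R_+$, and let $Q,Q'\in\F_d$.

\smallskip
\noindent\textit{(F1) If $Qf=O(e^{-t/2})$, then $f=O(e^{-t/(2d)})$. This also holds for $f$ with values in a normed space.}

Indeed, suppose that $|\rho|\le1-1/d$ and $f(t+1)-\rho f(t)=O(e^{-t/(2d)})$. Summing a geometric series gives $f=O(e^{-t/(2d)})$. Apply this to the linear factors of $Q$, one after the other.

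\smallskip
\noindent\textit{(F2) If $Qf$ and $Q'g$ are $O(e^{-At})$, then $Q''(fg)=O(e^{-At})$ for a filter $Q''\in\F_{d^2}$ that depends only on $Q$ and $Q'$.}

Replacing a constant filter by $z$, we may assume that both degrees are positive. Let $\mathbf f(t)=(f(t+j))_{0\le j<\deg Q}$, and let $\mathbf M$ be the companion matrix of $Q$. Then $\mathbf f(t+1)=\mathbf M\mathbf f(t)+O(e^{-At})$. With the same notation for $g$ and $Q'$,
\[
(\mathbf f\otimes\mathbf g)(t+1)=(\mathbf M\otimes\mathbf M')(\mathbf f\otimes\mathbf g)(t)+O(e^{-At}).
\]
By the Cayley--Hamilton theorem, the normalized characteristic polynomial of $\mathbf M\otimes\mathbf M'$ can serve as $Q''$. Its roots are the products of a root of $Q$ and a root of $Q'$.

\medskip
\noindent\textbf{The first moment.} Let $W_0$ and $W_1$ be the processes $W$ of the two daughters of the ancestor, each timed from its birth and normalized by its own birth size. For $t\ge\bar\zeta$,
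\begin{equation}\label{eq:rec}
W(t)=\Gamma W_0(t-\zeta)+(1-\Gamma)W_1(t-\zeta).
\end{equation}
By the symmetry of $h$, the function $f(x,t)=\E_x[W(t)]$ satisfies $f=\Rc_1f$ for $t\ge\bar\zeta$. Lemma \ref{lem:renewal} gives, for every $A\ge1$,
\begin{equation}\label{eq:mean}
Q^{1,A}_\theta f=\kappa+O(e^{-At})
\end{equation}
with some number $\kappa$. By (F1), $f\to\kappa$. So $\kappa$ does not depend on $A$, and $\kappa\in[c,C]$ by \eqref{eq:count}.

\medskip
\noindent\textbf{Proof of \eqref{eq:conc} and of i).} Let $Q\in\F_d$ be divisible by $Q_\theta^{1,1}$. Put $Y(t)=\sum_jQ_je^{-j}N(t+j)$, with $N=0$ at negative times, so that $Y(t)=xe^tW^Q(t)$ for $t\ge0$. Then
\[
\bar Y(x,t):=\E_x[Y(t)]=\kappa xe^t+O(1)\qquad\text{for all }t\in\R.
\]
For $t\ge0$ this follows from \eqref{eq:mean}, and for $t<0$ both sides are bounded.

Fix $t\ge0$. Reveal the pairs $(\xi_u,\Gamma_u)$ of the cells born by time $t+d$, one at a time and in order of birth. By \eqref{eq:count} this takes at most $Ce^t$ steps, and it determines $Y(t)$. When $u$ is revealed, the conditional expectation of $Y(t)$ changes by
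\[
\sum_jQ_je^{-j}\mathbf 1_{\{u\in V_{t+j}\}}+\bar Y(x_{u0},t-t_{u0})+\bar Y(x_{u1},t-t_{u1})-\bar Y(x_u,t-t_u).
\]
By \eqref{eq:p}, this equals $\kappa xe^t(p_{u0}+p_{u1}-p_u)+O(1)=O(1)$. The Azuma--Hoeffding inequality gives
\[
\Pb_x\big(|W^Q(t)-\kappa|>y+Ce^{-t}\big)\le2\exp(-ce^ty^2),
\]
and \eqref{eq:conc} follows after changing the constants. In particular $\E_x|Q_\theta^{1,1}(W-\kappa)(t)|=O(e^{-t/2})$. Applying (F1) in $\mathbb L^1(\Pb_x)$ proves i).

\medskip
\noindent\textbf{Proof of \eqref{eq:kill}.} Consider families of functions of $t$ indexed by $\theta$, by a filter $P$, and by one or two sizes. All bounds below are uniform in $\theta$, in the sizes, and in $P\in\F_d$ for each fixed $d$. Call a bounded family \emph{removable} if, for every $A$, some filter reduces it to $O(e^{-At})$. We require that this filter depend on neither $P$ nor the sizes, and that it lie in a set $\F_{d_1}$ which does not depend on $\theta$. By (F2), products of removable families are removable.

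We show by induction that $\mu_k^P$ is removable for every $k\ge1$. For $k=1$ this follows from \eqref{eq:mean}, since $\mu_1^P=P(f-\kappa)$ and filters commute. Let $k\ge2$. Identity \eqref{eq:rec} also holds for $W^P-\kappa$, and the two daughters are independent given $(\xi,\Gamma)$. So, for $t\ge\bar\zeta$,
\[
(\mu_k^P-\Rc_k\mu^P_k)(x,t)=\sum_{j=1}^{k-1}\binom kj\E_x\Big[\Gamma^j(1-\Gamma)^{k-j}\mu^P_j(\Gamma\xi,t-\zeta)\,\mu^P_{k-j}\big((1-\Gamma)\xi,t-\zeta\big)\Big].
\]
Each product $\mu_j^P(x,\cdot)\mu^P_{k-j}(x',\cdot)$ is removable. Let $Q'$ be the product of the corresponding filters for the exponent $A+1$. It does not depend on the sizes, so it can be applied under the expectation. This gives
\[
Q'\mu_k^P-\Rc_k(Q'\mu_k^P)=O(e^{-(A+1)t}).
\]
By Lemma \ref{lem:renewal}, $Q_\theta^{k,A}Q'\mu_k^P=O(e^{-At})$, which completes the induction.

Finally, let $Q_\theta$ be the product of $Q^{1,1}_\theta$ and of the filters that reduce the families $\mu_k^P(x,\cdot)\mu_l^P(x',\cdot)$, $1\le k+l\le m$, to $O(e^{-At})$. Every multiple $Q\in\F_d$ of $Q_\theta$ does the same, for every $P\in\F_d$. Taking $P=Q$ gives \eqref{eq:kill}. \qed

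\subsection{Proof of Proposition \ref{prop:dev}}
Take $d_0$ and $Q_\theta$ from Proposition \ref{prop:count}, with $m=\lceil24/\delta^2\rceil$ and $A=(m+3)/\delta$. Fix $Q=Q_\theta Q'$ with $Q'\in\F_d$, and fix $\ell=e^{-S/(2+\delta)}\in H$. Note that
\[
e^S=\ell^{-2-\delta},\qquad e^{-T/2}\le\ell\le e^{-\delta T/3}.
\]
Let $\G$ be generated by the history up to time $T'-S$ and by the division sizes of the cells alive at that time. Given $\G$, the terms of \eqref{eq:est} indexed by $u\in V_{T'-S}$ are independent, and each $\Gamma_u$ has density $h$.

\medskip
\noindent\textbf{Bias.} Fix $u\in V_{T'-S}$, and condition on $\G$ and on $\Gamma_u=\gamma$. Put $t=T'-t_{u0}\in[S-\bar\zeta,S]$. Let $W_0^Q$ and $W_1^Q$ be the filtered processes of the two daughters, and put
\[
\varepsilon(j)=\big(W_0^Q(t+j)-\kappa,\ W_1^Q(t+j)-\kappa\big).
\]
We have $Y^Q_{ui}(T'+j)=x_{ui}e^{t+j}W_i^Q(t+j)$. So, if $T$ is large and both coordinates of $\varepsilon(j)$ are at most $\kappa/2$ in modulus,
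\[
K_\ell\big(\cdot-\hat\Gamma_u^Q(T'+j)\big)=\Phi(\varepsilon(j)),\qquad\text{where}\quad
\Phi(\varepsilon)=K_\ell\Big(\cdot-\frac{\gamma(\kappa+\varepsilon_0)}{\kappa+\gamma\varepsilon_0+(1-\gamma)\varepsilon_1}\Big).
\]
The function $\Phi$ does not depend on $j$. On this square, its derivatives of order $r$ have $\mathbb L^2$ norm $O(\ell^{-r-1/2})$. Let
\[
\Phi_m(\varepsilon)=\sum_{k+l\le m}a_{kl}\,\varepsilon_0^k\varepsilon_1^l
\]
be its Taylor polynomial at $0$. Then $a_{00}=K_\ell(\cdot-\gamma)$ and $\nm{a_{kl}}\le C\ell^{-m-1/2}$.

By \eqref{eq:conc}, both coordinates of $\varepsilon(j)$ are at most $\ell^{1+\delta/4}$ in modulus, except with probability $C\exp(-c\ell^{-\delta/2})$. When they are, the Taylor remainder has norm at most $C\ell^{-1/2}\ell^{m\delta/4}\le Ce^{-T}$. On the exceptional event, both $K_\ell(\cdot-\hat\Gamma^Q_u(T'+j))$ and $\Phi_m(\varepsilon(j))$ have norm at most $C\ell^{-m-1/2}$, because $W^Q$ is bounded. Therefore
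\[
\E\Big[\big\|K_\ell\big(\cdot-\hat\Gamma_u^Q(T'+j)\big)-\Phi_m(\varepsilon(j))\big\|_2\ \Big|\ \G,\Gamma_u\Big]\le Ce^{-T}.
\]
Since the daughters are conditionally independent,
\[
\sum_jQ_j\E\big[\Phi_m(\varepsilon(j))\,\big|\,\G,\Gamma_u\big]=a_{00}+\sum_{1\le k+l\le m}a_{kl}\sum_jQ_j\,\mu_k^Q(x_{u0},t+j)\,\mu_l^Q(x_{u1},t+j).
\]
By \eqref{eq:kill}, the double sum has norm at most $C\ell^{-m-1/2}e^{-A\delta T}\le Ce^{-T}$. Averaging over $\Gamma_u$ and over $u$, we obtain
\begin{equation}\label{eq:bias}
\big\|\E[\hat h_{\ell,Q}\mid\G]-K_\ell\star h\big\|_2\le Ce^{-T}.
\end{equation}

\noindent\textbf{Fluctuations.} Given $\G$, the estimator $\hat h_{\ell,Q}$ is an average of $n\ge ce^T\ell^{2+\delta}$ independent elements of $\mathbb L^2$, each of norm at most $C\ell^{-1/2}$. Its expected distance to its conditional mean is thus at most $C(n\ell)^{-1/2}$. The bounded differences inequality and \eqref{eq:bias} give
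\begin{equation}\label{eq:onefilter}
\nm{\hat h_{\ell,Q_\theta Q'}-K_\ell\star h}\le CT\big(e^T\ell^{3+\delta}\big)^{-1/2}
\end{equation}
with probability at least $1-e^{-T^2}$.

All counts are $O(e^T)$, the denominator of $\hat\Gamma_u^Q$ is at least $1$, and $\nm{K_\ell'}=O(e^T)$. Hence $\hat h_{\ell,Q_\theta Q'}$ is a Lipschitz function of the coefficients of $Q'$, with constant $Ce^{3T}$. The set $\F_d$ has an $e^{-4T}$-net with at most $Ce^{4(d+1)T}$ points, and $H$ has at most $T$ points. A union bound in \eqref{eq:onefilter} shows that, for large $T$ and with probability at least $1-e^{-2T}$,
\begin{equation}\label{eq:good}
\nm{\hat h_{\ell,Q_\theta Q'}-K_\ell\star h}\le v(\ell)/3\qquad\text{for all }\ell\in H\text{ and }Q'\in\F_d.
\end{equation}

\noindent\textbf{Selection.} Assume \eqref{eq:good}. Since $1\in\F_d$, the criterion that defines $\hat Q_\ell$ is at most $2v(\ell)/3$ at $Q_\theta$. It is therefore at most $2v(\ell)/3$ at $\hat Q_\ell$. Taking $Q'=Q_\theta$ in this criterion, we get
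\[
\nm{\hat h_\ell-K_\ell\star h}\le\nm{\hat h_{\ell,\hat Q_\ell}-\hat h_{\ell,\hat Q_\ell Q_\theta}}+\nm{\hat h_{\ell,Q_\theta\hat Q_\ell}-K_\ell\star h}\le v(\ell).
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{th:upper}}
Let $\ell^*=e^{-S^*/(2+\delta)}$ with $S^*=\lceil(2+\delta)T/(2\beta+3+\delta)\rceil$. Since $\delta\le1/(\beta^*+2)$, we have $\ell^*\in H$ for large $T$. Both $K$ and $h$ have compact support, so Taylor's formula gives $\nm{K_\ell\star h-h}\le C\ell^\beta$. For large $T$, this is at most $v(\ell)$ whenever $\ell\le\ell^*$.

On the event of Proposition \ref{prop:dev}, we thus have $\nm{\hat h_\ell-h}\le2v(\ell)$ for all $\ell\le\ell^*$ in $H$. As $v$ is decreasing, $\nm{\hat h_{\ell^*}-\hat h_\ell}\le4v(\ell)$ for these $\ell$. Hence $\hat\ell\ge\ell^*$, and
\[
\nm{\hat h-h}\le\nm{\hat h_{\hat\ell}-\hat h_{\ell^*}}+\nm{\hat h_{\ell^*}-h}\le6v(\ell^*)\le CT^2\exp\Big(-\frac{\beta T}{2\beta+3+\delta}\Big).
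\]
The complementary event has probability at most $e^{-2T}$, and $\nm{\hat h-h}^2\le Ce^{T/2}$ always holds. \qed

\subsection{Proof of Theorem \ref{th:lower}}
For $j\ge0$, put $w_j=(1-a)^j$ and $\mathcal A_j=\{u:\ w_{j+1}<p_u\le w_j\}$. The weight of a daughter is at most $1-a$ times that of her mother. So no element of $\mathcal A_j$ descends from another, their weights sum to at most $1$, and
\begin{equation}\label{eq:antichain}
\#\mathcal A_j\le C/w_j.
\end{equation}

\begin{lemma}\label{lem:info}
Let $G$ be a $\mathcal C^\infty$ function, symmetric about $1/2$ and supported in $(a,1-a)$. Assume that, for $\tau\in[0,1]$, the function $h_\tau=h+\tau G''$ is a symmetric density on $[a,1-a]$ with $h_\tau\ge c_1>0$ on the support of $G$. Let $P_\tau$ be the law of the records of the cells born by time $T$ under the kernel $h_\tau$. Then
\[
d_{TV}(P_0,P_1)^2\le Ce^T\nm{G}\nm{G''},
\]
where $C$ may depend on $c_1$ and on the bound in Definition \ref{def:reg}.
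\end{lemma}

\begin{proof}
The data $O$ determine the finite set $\Tc$ of cells born by time $T$, their birth dates, and the set $\Tc^\circ$ of those that have divided by time $T$. With respect to a measure that does not depend on $\tau$, the joint density of $O$ and $(\Gamma_u)_{u\in\Tc^\circ}$ is
\[
\Lambda\cdot\prod_{u\in\Tc^\circ}h_\tau(\gamma_u),\qquad\Lambda=\prod_{v\in\Tc}f(xe^{t_v}p_v,\,o_v).
\]
Here $p_v$ is the function of $(\gamma_u)$ given by \eqref{eq:p}. The density of $O$ is a polynomial in $\tau$, and its logarithmic derivative is
\[
\mathcal S_\tau=\sum_{j\ge0}\E[\Sigma_j\mid O],\qquad\Sigma_j=\sum_{u\in\mathcal A_j\cap\Tc^\circ}\frac{G''}{h_\tau}(\Gamma_u).
\]
Expectations are taken under $h_\tau$. Since $d_{TV}(P_0,P_1)\le\frac12\int_0^1\E|\mathcal S_\tau|\,d\tau$, it suffices to bound $\E[\mathcal S_\tau^2]$. We bound each term in two ways.

\textit{First bound.} Let $\G_u$ be generated by all variables except $\Gamma_u$ and those attached to the strict descendants of $u$. The event $\{u\in\mathcal A_j\cap\Tc^\circ\}$ belongs to $\G_u$. Given $\G_u$, the term of $\Sigma_j$ indexed by $u$ is centred, because $\int G''=0$. Terms indexed by cells that are neither ancestors nor descendants of $u$ are $\G_u$-measurable. Since no element of $\mathcal A_j$ descends from another, the terms of $\Sigma_j$ are orthogonal. By \eqref{eq:antichain},
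\begin{equation}\label{eq:first}
\E[\Sigma_j^2]\le C\nm{G''}^2/w_j.
\end{equation}

\textit{Second bound.} Fix the data and all fractions except $\gamma_u$. The condition $u\in\mathcal A_j\cap\Tc^\circ$ does not involve $\gamma_u$, and $\Lambda$ is a $\mathcal C^2$ function of $\gamma_u$. Two integrations by parts give
\[
\int\Lambda\,G''\,d\gamma_u=\int G\,\partial_{\gamma_u}^2\Lambda\,d\gamma_u.
\]
The second derivative of a $\mathcal C^2$ function vanishes at all but countably many of its zeros, so we may divide by $\Lambda$. Thus $\E[\Sigma_j\mid O]=\E[\Sigma_j'\mid O]$, where
\[
\Sigma'_j=\sum_{u\in\mathcal A_j\cap\Tc^\circ}\frac{G}{h_\tau}(\Gamma_u)\,\Psi_u,\qquad\Psi_u=\frac{\partial^2_{\gamma_u}\Lambda}{\Lambda}.
\]

For a strict descendant $v$ of $u$, the size $x_v=xe^{t_v}p_v$ is affine in $\gamma_u$. Its slope $c_v$ is $x_v/\gamma_u$ or $-x_v/(1-\gamma_u)$, so $|c_v|\le x_+/a$. The other sizes do not depend on $\gamma_u$. With sums over the strict descendants of $u$ in $\Tc$,
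\[
\Psi_u=\Big(\sum_vc_vU_v\Big)^2+\sum_vc_v^2\,(U'_v-U_v^2).
\]
Reveal these cells in order of birth. Then $(c_vU_v)$ and $(c_v^2U_v')$ are martingale difference sequences, with at most $Ce^Tp_u$ terms by \eqref{eq:count}. Definition \ref{def:reg} and the inequalities of Burkholder and Minkowski give
\[
\E[\Psi_u\mid\G_u,\Gamma_u]=0,\qquad\E[\Psi_u^2\mid\G_u,\Gamma_u]\le C(e^Tp_u)^2.
\]
The terms of $\Sigma_j'$ are therefore orthogonal, for the same reason as before, and
\begin{equation}\label{eq:second}
\E[(\Sigma_j')^2]\le C\nm G^2\,e^{2T}w_j.
\end{equation}

By \eqref{eq:first} and \eqref{eq:second},
\[
\E[\mathcal S_\tau^2]^{1/2}\le C\sum_{j\ge0}\min\big\{\nm{G''}w_j^{-1/2},\ e^T\nm G\,w_j^{1/2}\big\}\le C\big(e^T\nm G\nm{G''}\big)^{1/2},
\]
since the terms decrease geometrically on both sides of the point where the two bounds meet.
\end{proof}

We now prove the theorem. Take $h^0\in\Hc(\beta,L/2)$ and an interval $I\subset(a,1/2)$ on which $h^0\ge2c_1>0$. Let $\psi\ne0$ be a $\mathcal C^\infty$ function supported in $(0,1)$. Place in $I$ disjoint intervals $(y_k,y_k+\ell)$, for $1\le k\le\lfloor|I|/\ell\rfloor$, and define
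\[
G_k(\gamma)=c_2\ell^{\beta+2}\Big[\psi\Big(\frac{\gamma-y_k}\ell\Big)+\psi\Big(\frac{1-\gamma-y_k}\ell\Big)\Big],\qquad h^\omega=h^0+\sum_k\omega_kG_k'',
\]
where $\omega_k\in\{0,1\}$. If $c_2$ and $\ell$ are small, every $h^\omega$ belongs to $\Hc(\beta,L)$ and is at least $c_1$ on $I\cup(1-I)$. The $G_k$ have disjoint supports, and
\[
\nm{G_k''}^2\ge c\ell^{2\beta+1},\qquad\nm{G_k}\nm{G_k''}\le C\ell^{2\beta+3}.
\]
Take $\ell=c_3e^{-T/(2\beta+3)}$ with $c_3$ small. By Lemma \ref{lem:info}, two vectors $\omega$ that differ in one coordinate give laws at total variation distance at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} then bounds the maximal risk from below by $c\sum_k\nm{G_k''}^2\ge c\ell^{2\beta}$. \qed

\subsection{Proof of Theorem \ref{th:shape}}
\noindent\textbf{Reduction to binomial splitting.} Given $(\Gamma_u)$, draw $n$ independent infinite lines of descent, each passing through $u$ with probability $p_u$. Let $n_u$ be the number of lines through $u$. We call this the ideal model. Given $n_u=r$ and the splits that precede $u$ in breadth-first order, $n_{u0}$ equals $i$ with probability $\int b_{r,i}h$.

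Let $k_n=\lceil3\log n/\log\frac1{1-a}\rceil$. The probability that two of the lines share a vertex of generation $k_n$ is at most $n^2(1-a)^{k_n}\le1/n$. If $c_0$ is small, all cells of this generation are born by time $k_n\bar\zeta\le T/2$. Applying Proposition \ref{prop:count} i) to each of them gives
\[
\E\sum_{|u|=k_n}\Big|\frac{N_u(T)}{\kappa xe^T}-p_u\Big|\le Ce^{-\eta T/2}.
\]
Replacing $\kappa xe^T$ by $N(T)$ at most doubles this sum. So the ancestors in generation $k_n$ of the $n$ sampled cells can be coupled with those of the $n$ lines, with failure probability at most $Cne^{-\eta T/2}$. If also $c_0\le\eta/4$, then with probability $1-O(1/n)$ the two shapes coincide and are determined by $(n_u)_{|u|\le k_n}$. As $\tilde h$ and $h$ are bounded, we may compute the risk in the ideal model.

\medskip
\noindent\textbf{Upper bound.} The vertices with $n_u\ge r_0$ form a finite rooted subtree. If it has $M'$ vertices, then $M'+1$ vertices lie just outside it, each with fewer than $r_0$ lines. Hence $M'\ge M$. The same count applies to the shape, so $\tilde h$ is well defined.

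Consider the first $M$ vertices of this subtree. The probability that one of them sends all its lines to the same child is at most $2M(1-a)^{r_0}=O(1/n)$. Otherwise they are the vertices used by $\tilde h$; by the symmetry of $h$, ordering the children at random does not change the law of the ordered shape. We may thus assume that $(r_j,i_j)$ are the successive splits of these $M$ vertices.

Derriennic \cite{Derriennic} showed that the Legendre polynomials diagonalize the Bernstein--Durrmeyer operator: for $k\le r$,
\[
(r+1)\sum_{i=0}^rb_{r,i}(\gamma)\int_0^1\varphi_k\,b_{r,i}=\lambda_{r,k}\,\varphi_k(\gamma).
\]
In other words $\sum_iB_{k,r}(i)b_{r,i}=\varphi_k$. Integrating against $\varphi_k$ gives $\sum_iB_{k,r}(i)^2=(r+1)/\lambda_{r,k}$. For $k\le D$ and $r\ge r_0$ we have $\lambda_{r,k}\ge1-k(k+1)/(r+1)\ge1/2$, while $\int b_{r,i}h\le L/(r+1)$. So, given the previous splits, $B_{k,r_j}(i_j)$ has mean $\int\varphi_kh$ and second moment at most $2L$. By Jackson's theorem, $h$ is within $CD^{-\beta}$ of a polynomial of degree $D$ on $[0,1]$. Truncation can only reduce the error, so
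\[
\E\nm{\tilde h-h}^2\le\frac{2L(D+1)}M+CD^{-2\beta}+\frac Cn\le Cn^{-\frac{2\beta}{2\beta+3}}.
\]

\noindent\textbf{Lower bound.} Let $h_\tau=h+\tau G''$ be as in Lemma \ref{lem:info}. The Fisher information about $\tau$ in one split of $r$ lines is
\[
I(r)=\sum_i\frac{\big(\int G''b_{r,i}\big)^2}{\int h_\tau b_{r,i}}=\sum_i\frac{\big(\int G\,b_{r,i}''\big)^2}{\int h_\tau b_{r,i}}.
\]
Apply the Cauchy--Schwarz inequality to each expression, and use
\[
\sum_i\frac{b_{r,i}''(\gamma)^2}{b_{r,i}(\gamma)}=\frac{2r(r-1)}{\gamma^2(1-\gamma)^2}.
\]
This gives $I(r)\le C\min\{\nm{G''}^2,\ r(r-1)\nm G^2\}$. Given $(\Gamma_u)$, the mean of $n_u(n_u-1)$ is at most $n^2p_u^2$. By the chain rule, Jensen's inequality and \eqref{eq:antichain}, the information in $(n_u)_{|u|\le k_n}$ is at most
\[
\sum_u\E[I(n_u)]\le C\sum_{j\ge0}\min\big\{\nm{G''}^2/w_j,\ n^2w_j\nm G^2\big\}\le Cn\nm G\nm{G''}.
\]
Hence the laws of the observed shape under $h_0$ and $h_1$ are at total variation distance at most $C(n\nm G\nm{G''})^{1/2}+C/n$. The family $h^\omega$ of Section 4.5, with $\ell=c_3n^{-1/(2\beta+3)}$, and Assouad's lemma complete the proof. \qed

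\end{document}
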